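\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\lo}{\lambda_{\mathrm{opt}}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Transferring Regularization from Narrow Random Feature Models:\\ A Twin Neighboring Rule with Minimal Pilot Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

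\begin{abstract}
A large model is often tuned on a small one. We determine how small the pilot model can be when the task is to choose the regularization parameter of kernel ridge regression (KRR) for $n$ observations. Let $r$, $\gamma$ and $\alpha$ be the usual source, capacity and feature compatibility exponents, and let $\lo=n^{-1/(2r+\gamma)}$. For $4r+\gamma\ge2$, which includes the whole well-specified regime, the threshold is $\lo^{-(2r+\gamma/2)}$ observations and $\lo^{-\theta}$ random features, where
\[
\theta=\max\Big\{\alpha,\ \ \alpha+\frac{(2r-1)\gamma}{\alpha}-\frac\gamma2,\ \ 2r-1+\frac\gamma2\Big\}.
\]
From a pilot of this size, up to logarithmic factors, a neighboring comparison rule selects a parameter with which the full model attains the minimax rate. The rule does not know $r$, $\gamma$ or the noise level. If either resource is polynomially smaller, every rule loses a polynomial factor.

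For $r>1/2$, the pilot can be polynomially too narrow to learn at the optimal rate itself, and transferring its own best parameter provably fails. The rule succeeds by removing the finite-width bias from two independent narrow models and taking the inner product of their neighboring differences.
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) is minimax optimal under source and capacity conditions when its regularization parameter $\lambda$ is well chosen \cite{cdv}. Random features \cite{rahimi} reduce its cost, and the resulting estimator (KRR-RF) keeps the optimal rate if there are enough of them \cite{rr}. The right $\lambda$ depends on the unknown regression function and has to be found from data. Wang, Chen and Wang \cite{wcw} showed that this can be done inside the random feature space, by comparing estimators at neighboring values of $\lambda$. Their guarantee uses the whole sample, and it requires more features for tuning than the tuned model needs for learning.

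In practice one wants the opposite: to tune a narrow model on part of the data, and then to train the large model once. This raises a basic question.
\begin{quote}
How many random features and how many observations does it take to find a good $\lambda$ for the full model, as opposed to learning the regression function?
\end{quote}
A narrow model has an approximation error that the full model lacks, and this error changes which $\lambda$ is best. It is therefore unclear whether a model too narrow to learn optimally contains the required information at all. We show that it can, and we locate the width at which the information disappears.

\paragraph*{Related literature on adaptive selection and transfer.}
The Lepskii principle \cite{lepskii} was brought to kernel learning in \cite{dpr,bmm}. Lin \cite{lin} reduced it to neighboring comparisons for exact KRR, and \cite{wcw} did so for KRR-RF. Nguyen and M\"ucke \cite{nm} select the stopping time and the number of features together by a smoothed discrepancy principle. All of these procedures tune a model that is itself large enough to be rate optimal. The number of features needed for such a model is studied in \cite{rr,dlm,wang}.

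Transfer of hyperparameters across widths was introduced by Yang et al.\ \cite{yang}. Ghosh, Wu and Bietti \cite{gwb} quantify how fast the optimal ridge parameter of a random feature model converges with the width in a proportional limit. Wen et al.\ \cite{wen} compare learning rate transfer with direct tuning. These works analyze the strategy of reusing the optimum of the small model, whereas we optimize over all ways of using that model. The closest method is the ensemble trick of Patil and LeJeune \cite{pl}, which estimates the risk of unsketched ridge regression from small sketched ensembles. It relies on asymptotically free sketches and gives consistency in a proportional limit. Here the features are arbitrary bounded ones, and the risks to be compared vanish polynomially.

That a squared norm is easier to estimate or test than the vector itself is classical \cite{br,ingster}. This fact has been used to test smoothness \cite{carpentier}, to adapt in distributed estimation \cite{svz}, and to predict attainable accuracy from few observations \cite{kv,left}. Our threshold for the number of observations is the one that this literature suggests in a sequence model. To our knowledge, the threshold for the width is new, as is the fact that both can be attained at once.

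\paragraph*{Our Contribution.}
We prove three results.
\begin{enumerate}
\item A twin neighboring rule selects a rate-optimal $\lambda$ from $\lo^{-(2r+\gamma/2)}$ observations and $\lo^{-\theta}$ features, up to logarithms, when $4r+\gamma\ge2$ (Theorem~\ref{thm:upper}). The selected value works for exact KRR and for every sufficiently wide KRR-RF model, and the final risk has no logarithmic factor. The rule takes $\alpha$ as an input, and $\alpha=1$ is always admissible.
\item Neither exponent can be lowered by any rule, even if the other resource is unlimited (Theorem~\ref{thm:lower}).
\item For every $r>1/2$, reusing the best parameter of the narrow model requires polynomially more features than our rule (Theorem~\ref{thm:direct}). This holds even if the narrow model is trained on all the data and tuned with its true test error.
\end{enumerate}

\section{Preliminaries}

\subsection{Kernel Ridge Regression and Random Features}

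Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a law $\rho$ on $\mathcal X\times\mathbb R$, with regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the $L^2$ norm under the law of $x$. The kernel is
\[
K(x,x')=\int_\Omega\phi_\omega(x)\phi_\omega(x')\,d\pi(\omega),
\]
where $\phi$ is jointly measurable and all $L^2$ spaces are separable. Replacing $\pi$ by the empirical law of $W$ i.i.d.\ draws, independent of $D$, gives a kernel $K_W$. We set $K_\infty=K$. For $W\le\infty$, the estimator $f_{W,D,\lambda}$ minimizes
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_{K_W}^2
\]
over the reproducing kernel Hilbert space of $K_W$.

Let $L=\int\phi_\omega\otimes\phi_\omega\,d\pi$ be the integral operator of $K$, and let $f_\lambda=L(L+\lambda)^{-1}f_\rho$. Define
\begin{gather*}
\N_\omega(\lambda)=\|(L+\lambda)^{-1/2}\phi_\omega\|_\rho^2,\qquad
\N(\lambda)=\int\N_\omega(\lambda)\,d\pi=\Tr L(L+\lambda)^{-1},\qquad \N_+=1+\N,\\
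\B(\lambda)=\|f_\rho-f_\lambda\|_\rho^2,\qquad \Delta(\lambda)=\|f_\lambda-f_{2\lambda}\|_\rho^2 .
\end{gather*}
Thus $\B$ is the squared bias, and $\Delta$ is the squared neighboring discrepancy at infinite width and infinite sample size.

\subsection{Learning Rates with Oracle Tuning}

We use the assumptions of \cite{rr,wcw}, with a weaker moment condition. Throughout, $0<r\le1$ and $0<\gamma\le\alpha\le1$.

\begin{assumption}\label{a:bd}
There are $\kappa\ge1$ and $\sigma>0$ with $|\phi_\omega(x)|\le\kappa$ and $\E[y^4\mid x]\le\sigma^4$.
\end{assumption}
\begin{assumption}\label{a:comp}
For all $\lambda>0$ and $\pi$-almost all $\omega$, $\N_\omega(\lambda)\le F\lambda^{-\alpha}$.
\end{assumption}
\begin{assumption}\label{a:src}
We have $f_\rho=L^rh_\rho$ with $\|h_\rho\|_\rho\le R$, and $\N(\lambda)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$.
\end{assumption}

Assumption~\ref{a:comp} follows from Assumption~\ref{a:bd} when $\alpha=1$ and $F=\kappa^2$. For fixed $\kappa,\sigma,F,R,Q$, let $\mathcal P(r,\gamma,\alpha)$ be the class of problems $(\mathcal X,\rho,\phi,\pi)$ that satisfy all three assumptions. The minimax squared error on this class has order $\lo^{2r}$, where $\lo=n^{-1/(2r+\gamma)}$ \cite{cdv}. For $r\ge1/2$, KRR-RF with $\lambda=\lo$ attains it with $\lo^{-\beta_0}$ features up to a logarithm \cite{rr}, where $\beta_0=\alpha+(2r-1)(1+\gamma-\alpha)$.

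Our results involve the exponents
\begin{equation}\label{eq:theta}
s=2r-1,\qquad \beta=\max\Big\{\alpha+\frac{s\gamma}\alpha,\ s+\gamma\Big\},\qquad
\theta=\max\Big\{\alpha,\ \beta-\frac\gamma2\Big\}.
\end{equation}
For $r\ge1/2$ we have $\beta=\beta_0$ in the two standard cases $\alpha=1$ and $\alpha=\gamma$. For $r>1/2$ we always have $\theta<\beta$.

\subsection{Pilot Rules}

An \emph{$(m,M)$-pilot} consists of the first $m\le n$ observations of $D$ and of $M$ feature functions $\phi_{\omega_1},\dots,\phi_{\omega_M}$, drawn i.i.d.\ from $\pi$ independently of $D$. A \emph{pilot rule} is a measurable, possibly randomized, map from the pilot to a number $\hl>0$. It may depend on $n$, but it has no other access to $\pi$ or $K$. We judge it by the risk of the target model $f_{W,D,\hl}$, which is trained on all of $D$. The features of the target may include those of the pilot.

We write $\ell=\lceil\log_2n\rceil$. The constants $c,C$, those hidden in $\lesssim$ and $\asymp$, and the meaning of ``large $n$'' depend only on the exponents and constants in the hypotheses of the statement concerned.

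\section{Method}

\subsection{Motivation and Key Comparison Estimate}

We first explain the construction informally. To choose $\lambda$, it is enough to know where $\Delta(\lambda)$ exceeds the variance level $\N(\lambda)/n$ of the target. A pilot estimate of $f_\lambda-f_{2\lambda}$ has a random error with some covariance $\Theta$. Its squared norm overestimates $\Delta(\lambda)$ by $\Tr\Theta$, which is far above $\N(\lambda)/n$ for a small pilot. The inner product of two independent estimates has no such term. It fluctuates at the scale $\|\Theta\|_{\HS}$, which can be smaller than the trace by a factor $\sqrt{\N(\lambda)}$.

Two obstacles remain. First, both estimates share a bias, because the inverse of an unbiased kernel approximation is biased \cite{dldm,ls}. Second, the fluctuation depends on the unknown $f_\rho$ and can grow with $\lambda$, so a small inner product does not certify a small discrepancy.

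\paragraph*{Debiased narrow models.}
We remove the bias by a preconditioned iteration that draws fresh features at each step. This borrows from stochastic Neumann series \cite{abh} and sketched preconditioning \cite{pw}. Take a sample $S$ of size $m_0$ and $\ell+1$ independent blocks of $M_0$ features, with kernels $K^{(0)},\dots,K^{(\ell)}$. Write $\langle u,v\rangle_S=m_0^{-1}\sum_{i\in S}u_iv_i$, and identify a function with its vector of values when convenient. For $a\in\mathbb R^S$ put
\[
\K_ja=\frac1{m_0}\sum_{i\in S}a_iK^{(j)}(\cdot,x_i),\qquad A_ja=(\K_ja)|_S .
\]
Starting from $a_0=0$, define
\begin{equation}\label{eq:replica}
\begin{aligned}
a_j&=a_{j-1}+(A_0+\lambda)^{-1}\big(y_S-(A_j+\lambda)a_{j-1}\big),\qquad j=1,\dots,\ell,\\
\widetilde f_\lambda&=\K_\ell a_{\ell-1}+\K_0(a_\ell-a_{\ell-1}).
\end{aligned}
\end{equation}
The second term of $\widetilde f_\lambda$ cancels the Monte Carlo error of the first along the leading eigenfunctions.

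\paragraph*{The twin statistic.}
Put $q=32\ell+1$, $m_0=\lfloor m/(3q)\rfloor$ and $M_0=\lfloor M/(2q(\ell+1))\rfloor$. Divide the pilot into $q$ groups. Each group has three disjoint samples $S,S',E$ of size $m_0$ and two families of $\ell+1$ feature blocks. Build $\widetilde f_\lambda$ from $S$ and the first family, and $\widetilde f'_\lambda$ from $S'$ and the second. Let $Z(\lambda)$ and $\widehat\N(\lambda)$ be the medians over the groups of
\begin{equation}\label{eq:twin}
\big\langle\widetilde f_\lambda-\widetilde f_{2\lambda},\ \widetilde f'_\lambda-\widetilde f'_{2\lambda}\big\rangle_E
\qquad\text{and}\qquad 1+\Tr A_0(A_0+\lambda)^{-1},
\end{equation}
respectively. The candidate set is
\begin{equation}\label{eq:grid}
\Lambda=\{\lambda=2^{-k}:\ k\ge0,\ \ m_0\lambda\ge\ell^3,\ \ M_0\lambda^\alpha\ge\ell^3\}.
\end{equation}
It has at most $\ell$ elements, all at least $1/n$. Sums and maxima over $\mu$ or $\nu$ range over $\Lambda$. For $\mu\ge\lambda$ define
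\begin{equation}\label{eq:w}
w(\lambda,\mu)=\frac{\lambda}{M_0\,\mu^{1+\alpha/2}}\min\big\{\mu^{-\alpha}\N_+(\lambda),\ \lambda^{-\alpha}\big\}^{1/2},
\qquad \Psi(\lambda)=\sum_{\mu\ge\lambda}w(\lambda,\mu)\Delta(\mu).
\end{equation}
The weight $w(\lambda,\mu)$ measures how much signal at scale $\mu$ is turned into noise at scale $\lambda$ by the sampling of features.

\begin{proposition}\label{p:key}
Suppose Assumptions~\ref{a:bd} and~\ref{a:comp} hold and $n$ is large. With probability at least $1-n^{-5}$, every $\lambda\in\Lambda$ satisfies $\widehat\N(\lambda)\asymp\N_+(\lambda)$ and
\begin{equation}\label{eq:key}
|Z(\lambda)-\Delta(\lambda)|\le\tfrac12\Delta(\lambda)+C\,\Gamma(\lambda),\qquad
\Gamma(\lambda):=\frac{\sqrt{\N_+(\lambda)}}{m_0}+\frac{\B(\lambda)}{\ell^2}+\ell\,\Psi(\lambda).
\end{equation}
\end{proposition}

This estimate also removes the second obstacle. The term $\Psi(\lambda)$ is a weighted sum of neighboring discrepancies, so the same statistics can estimate it.

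\subsection{The Twin Neighboring Rule}

Let $\widehat w$ be $w$ with $\widehat\N(\lambda)$ in place of $\N_+(\lambda)$, and put
\begin{equation}\label{eq:U}
\widehat\Psi(\lambda)=\sum_{\mu\ge\lambda}\widehat w(\lambda,\mu)|Z(\mu)|,\qquad U(\lambda)=|Z(\lambda)|+\ell^2\,\widehat\Psi(\lambda).
\end{equation}
We say that $\lambda$ is a \emph{crossing} if $U(\lambda)\ge\widehat\N(\lambda)/n$. The threshold involves the sample size $n$ of the target and contains no unknown constant. As in \cite{lin,wcw}, the scan runs from weak to strong regularization.

\begin{algorithm}[h]
\caption{Twin neighboring rule}\label{alg}
\begin{algorithmic}[1]
\Require An $(m,M)$-pilot, the target sample size $n$, and the exponent $\alpha$.
\State Compute $Z$, $\widehat\N$ and $U$ on $\Lambda$ from \eqref{eq:replica}--\eqref{eq:w} and \eqref{eq:U}.
\State If $\Lambda$ contains no crossing, return $\hl=1$.
\State Otherwise let $\lambda'$ be the smallest crossing, and return $\hl=\max\{\lambda'/2,\ \min\Lambda\}$.
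\end{algorithmic}
\end{algorithm}

The rule satisfies an oracle inequality that needs no source or capacity condition.

\begin{proposition}\label{p:oracle}
Suppose Assumptions~\ref{a:bd} and~\ref{a:comp} hold and $n$ is large. Let $\lambda_*\in\Lambda$ and $M_0\sqrt{\N_+(\lambda_*)}\le W\le\infty$. Then $\E\|f_{W,D,\hl}-f_\rho\|_\rho^2\le C\varrho$, where
\[
\varrho=\B(\lambda_*)+\sum_{\mu\ge\lambda_*}\Big(\frac{\N_+(\mu)}n+\frac{\sqrt{\N_+(\mu)}}{m_0}\Big)+\frac n{m_0^2}+\ell^2\max_{\mu\le\lambda_*}\Psi(\mu).
\]
\end{proposition}

\subsection{Comparison with Other Selection Rules}

Table~\ref{tab} summarizes the resources used for tuning. The feature condition of \cite{wcw} is imposed at the end of their grid, where $\lambda$ has order $(\log n)/n$. As an example, take $\alpha=\gamma=1$ and $r=3/4$. Their condition asks for about $n^{3/2}$ features, and direct transfer needs at least about $n^{3/5}$. Algorithm~\ref{alg} uses about $n^{2/5}$ features and $n^{4/5}$ observations.

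\begin{table}[h]
\centering
\caption{Resources for rate-optimal tuning when $r>1/2$, up to factors $n^{o(1)}$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Method & & Observations & Features\\
\midrule
Neighboring rule of \cite{wcw} & sufficient & $\lo^{-(2r+\gamma)}$ & $\lo^{-(2r+\gamma)\beta_0}$\\
Direct transfer (Theorem~\ref{thm:direct}) & necessary & all $n$ allowed & $\lo^{-\beta}$\\
Algorithm~\ref{alg} (Theorem~\ref{thm:upper}) & sufficient & $\lo^{-(2r+\gamma/2)}$ & $\lo^{-\theta}$\\
Any pilot rule (Theorem~\ref{thm:lower}) & necessary & $\lo^{-(2r+\gamma/2)}$ & $\lo^{-\theta}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Computational Comparison]
Each $A_j$ is given in factored form with rank at most $M_0$, and one decomposition of block $0$ serves all $\lambda$. Algorithm~\ref{alg} therefore costs $O(mM^2+M^3)$ operations up to logarithms. When $\theta=\beta-\gamma/2$, the minimal pilot costs a fraction $\lo^{3\gamma/2}$, up to logarithms, of one direct fit with $n$ observations and $\lo^{-\beta}$ features.
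\end{remark}

\section{Theory}

\begin{theorem}[Sufficient pilot size]\label{thm:upper}
Suppose Assumptions~\ref{a:bd}--\ref{a:src} hold, $2r+\gamma>1$, and $n$ is large. Assume that
\[
\ell^5\lo^{-\max\{1,\,2r+\gamma/2\}}\le m\le n,\qquad M\ge\ell^6\lo^{-\theta}.
\]
Then the output of Algorithm~\ref{alg} satisfies
\[
\E\|f_{W,D,\hl}-f_\rho\|_\rho^2\le C\,n^{-\frac{2r}{2r+\gamma}}
\]
for $W=\infty$ and for every finite $W\ge M\lo^{-\gamma/2}$.
\end{theorem}

If $r$ and $\gamma$ are known, then $\lo$ is known and no pilot is needed. A lower bound must therefore involve at least two classes. The next theorem shows that two arbitrarily close values of $r$ already force the pilot size. In both negative results we take $\kappa,\sigma,F,R,Q\ge6$.

\begin{theorem}[Necessary pilot size]\label{thm:lower}
Fix $r,\gamma,\alpha$ and exponents $a<2r+\gamma/2$ and $b<\theta$. For every $r_1<r$ sufficiently close to $r$, there is $c>0$ such that the following holds for large $n$. Every pilot rule with $m\le\lo^{-a}$ or $M\le\lo^{-b}$ satisfies
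\[
\max_{r'\in\{r_1,r\}}\ \sup_{\mathcal P(r',\gamma,\alpha)}\ n^{\frac{2r'}{2r'+\gamma}}\ \E\|f_{\infty,D,\hl}-f_\rho\|_\rho^2\ \ge\ n^c .
\]
In the first case this remains true if the rule is given $\pi$. In the second it remains true if the rule is given $\rho$ and all of $D$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $4r+\gamma\ge2$. Let $m=\lfloor\lo^{-a}\rfloor\le n$ and $M=\lfloor\lo^{-b}\rfloor$. If $a>2r+\gamma/2$ and $b>\theta$, then one pilot rule makes exact KRR rate optimal on $\mathcal P(r',\gamma,\alpha)$ for all $r'\in(0,1]$ in a neighborhood of $r$. If $a<2r+\gamma/2$ or $b<\theta$, then no pilot rule does so on any neighborhood of $r$.
\end{corollary}

The corollary follows from the two theorems, because all exponents are continuous in $r$. We next show that the width $\lo^{-\theta}$ cannot be reached by tuning the narrow model for its own accuracy, which is what cross-validation aims to do.

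\begin{theorem}[Failure of direct transfer]\label{thm:direct}
Let $r>1/2$, $\alpha<b<\beta$ and $M=\lceil\lo^{-b}\rceil$. There are $c>0$ and a sequence of problems in $\mathcal P(r,\gamma,\alpha)$ for which the following holds with probability tending to one. The best error of the narrow model, $\mathcal E_M=\inf_{\lambda>0}\|f_{M,D,\lambda}-f_\rho\|_\rho^2$, is at least $n^c\lo^{2r}$, and for every $\lambda>0$,
\[
\|f_{M,D,\lambda}-f_\rho\|_\rho^2\le n^c\,\mathcal E_M
\quad\Longrightarrow\quad
\|f_{\infty,D,\lambda}-f_\rho\|_\rho^2\ge n^c\lo^{2r}.
\]
\end{theorem}

Thus, for $\theta<b<\beta$, the narrow model is polynomially suboptimal on these problems, and every parameter that is nearly best for it is polynomially bad for the target. Algorithm~\ref{alg} extracts a rate-optimal parameter from the same features.

\paragraph*{Proof sketch.}
Proposition~\ref{p:key} rests on a contraction, in Hilbert--Schmidt norm, of the second moments of the iteration \eqref{eq:replica}. Its driving term is a weighted fourth moment of the coefficient function of $f_\lambda$, which a dyadic spectral decomposition bounds in terms of $\Psi(\lambda)$. For Theorem~\ref{thm:upper}, a crossing below $\lo$ bounds the variance of the target, and the absence of crossings above $\lo$ bounds its bias.

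For the lower bound on $M$, we keep $\rho$ fixed and perturb only the law of the features. Under the null law, $f_\rho$ is an eigenfunction of $L$. Slightly unbalancing the signs of the features moves part of $f_\rho$ to a small eigenvalue, which calls for much less regularization. Detecting the imbalance is a uniformity testing problem. The appendices give the complete proofs.

\section{Conclusion}

For $4r+\gamma\ge2$, we have found the exponents of the smallest pilot from which KRR can be tuned. Relative to $n$ observations and $\lo^{-\beta}$ features, both resources can be divided by $\lo^{-\gamma/2}$, the square root of the effective dimension bound, until the width reaches $\lo^{-\alpha}$. For $r>1/2$, the best use of a narrow model is to estimate the discrepancies of the wide one.

The results concern rates, and the logarithmic factors in the pilot size have not been optimized for practice. We do not know whether the width $\lo^{-\theta}$ can be attained for $\alpha<1$ without knowing $\alpha$. When $4r+\gamma<2$, the bounds on the width still match, but those on the number of observations do not.

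\appendix

\section{Proof of Proposition~\ref{p:key}}

We write $f=f_\rho$, so that $|f|\le\sigma$. We use repeatedly that the Hilbert--Schmidt norm is monotone on positive operators, and that $(u+v)\otimes(u+v)\preceq2u\otimes u+2v\otimes v$.

\subsection{Standard Tools}

The following is a special case of the operator Bernstein inequality with intrinsic dimension \cite{minsker,tropp}.

\begin{lemma}\label{l:bern}
Let $v_1,\dots,v_p$ be i.i.d.\ in a separable Hilbert space, with $\|v_1\|^2\le\tau$ for some $\tau\ge1$ and $\E v_1\otimes v_1\preceq I$. Then $\|p^{-1}\sum_iv_i\otimes v_i-\E v_1\otimes v_1\|\le1/8$ with probability at least $1-C\tau e^{-cp/\tau}$, for absolute constants $c,C>0$.
\end{lemma}

Write $\widehat G\approx_\lambda G$ if $\frac78(G+\lambda)\preceq\widehat G+\lambda\preceq\frac98(G+\lambda)$. This relation persists when $\lambda$ increases. Let $\lambda$ or $\lambda/2$ belong to $\Lambda$. Applying Lemma~\ref{l:bern} after multiplication by $(G+\lambda)^{-1/2}$, and using \eqref{eq:grid}, we get
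\begin{equation}\label{eq:conc}
\mathbb P(\widehat G\approx_\lambda G)\ge1-n^{-5}
\end{equation}
for an empirical second moment $\widehat G$ with mean $G$, in each of two cases. The first is that of at least $m_0$ vectors of norm at most $\kappa$. The second is that of at least $M_0$ features $\phi_\omega$, with $G=L$.

Next, consider any kernel $\langle k_x,k_{x'}\rangle$ with $\|k_x\|\le\kappa$. Put $\Sigma=\E k_x\otimes k_x$ and $(\mathcal Tg)(x)=\langle g,k_x\rangle$. With $f_\lambda,\B,\N$ defined for this kernel, we have $f_\lambda=\mathcal Tg_\lambda$, where $g_\lambda=(\Sigma+\lambda)^{-1}\E[k_xf(x)]$. KRR on $p$ observations equals $\mathcal T\widehat g_\lambda$, and its normal equations give
\begin{equation}\label{eq:krr}
\widehat g_\lambda-g_\lambda=(\widehat\Sigma+\lambda)^{-1}(\xi_\lambda+\xi).
\end{equation}
Here $\xi_\lambda=p^{-1}\sum_ik_{x_i}(f-f_\lambda)(x_i)-\lambda g_\lambda$ and $\xi=p^{-1}\sum_ik_{x_i}(y_i-f(x_i))$. Both are averages of centered i.i.d.\ vectors, so
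\begin{equation}\label{eq:krr2}
\E\|(\Sigma+\lambda)^{-1/2}\xi_\lambda\|^2\le\frac{\kappa^2\B(\lambda)}{\lambda p},\qquad
\E\|(\Sigma+\lambda)^{-1/2}\xi\|^2\le\frac{\sigma^2\N(\lambda)}p .
\end{equation}
For the exact kernel we take $k_x=(\omega\mapsto\phi_\omega(x))\in L^2(\pi)$. Then $g_\lambda(\omega)=\langle\phi_\omega,(L+\lambda)^{-1}f\rangle_\rho$.

\subsection{Dyadic Estimates}

The functions $f-f_\lambda$ and $f_\lambda-f_{2\lambda}$ are obtained from $f$ by the spectral multipliers
\[
\frac\lambda{t+\lambda}\qquad\text{and}\qquad\frac{\lambda}{t+\lambda}\cdot\frac t{t+2\lambda},\qquad 0\le t\le\kappa^2 .
\]
Hence $\B$ is nondecreasing, $\B(2\lambda)\le4\B(\lambda)$, and $\Delta\le\B$.

For dyadic $\mu<1$, let $f^\mu$ be the spectral projection of $f$ on $(\mu/2,\mu]$. Let $f^1$ be its projection on $(1/2,\kappa^2]$. The second multiplier, taken at $\mu$, is bounded below on the corresponding interval, so $\|f^\mu\|_\rho^2\lesssim\Delta(\mu)$. The projection $f^{\rm low}$ on $[0,\lambda/2]$ satisfies $\|f^{\rm low}\|_\rho^2\le\frac94\B(\lambda)$. On $t>\mu$, the two multipliers taken at $\mu$ differ by a factor of at most $3$. It follows that
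\begin{equation}\label{eq:tele}
\B(\mu)\lesssim\B(\lambda)+\sum_{\lambda\le\nu\le\mu}\Delta(\nu),\qquad \lambda\le\mu\ \text{ in }\Lambda .
\end{equation}

\begin{lemma}\label{l:four}
For $\lambda\in\Lambda$ and $\lambda'\in\{\lambda,2\lambda\}$,
\[
\frac\lambda{M_0}\Big(\int\N_\omega(\lambda)\,g_{\lambda'}(\omega)^4\,d\pi\Big)^{1/2}\lesssim\ell\,\Psi(\lambda)+\ell^{-2}\B(\lambda).
\]
\end{lemma}

\begin{proof}
The decomposition $f=f^{\rm low}+\sum_{\mu\ge\lambda}f^\mu$ induces $g_{\lambda'}=g^{\rm low}+\sum_{\mu\ge\lambda}g^\mu$. For $t>\mu/2$ we have $(t+\mu)/(t+\lambda')^2\le6/\mu$. Therefore
\begin{align*}
\|g^\mu\|_{L^2(\pi)}^2&=\|L^{1/2}(L+\lambda')^{-1}f^\mu\|_\rho^2\lesssim\Delta(\mu)/\mu,\\
g^\mu(\omega)^2&\le\N_\omega(\mu)\,\|(L+\mu)^{1/2}(L+\lambda')^{-1}f^\mu\|_\rho^2\lesssim\mu^{-\alpha}\Delta(\mu)/\mu .
\end{align*}
Every function $g$ satisfies
\[
\int\N_\omega(\lambda)g^4\,d\pi\le\|g\|_\infty^2\min\big\{\N(\lambda)\|g\|_\infty^2,\ F\lambda^{-\alpha}\|g\|_{L^2(\pi)}^2\big\}.
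\]
So the left side of the lemma, with $g^\mu$ in place of $g_{\lambda'}$, is at most $Cw(\lambda,\mu)\Delta(\mu)$.

In the same way, $\|g^{\rm low}\|_{L^2(\pi)}^2\lesssim\B(\lambda)/\lambda$ and $\|g^{\rm low}\|_\infty^2\lesssim\lambda^{-\alpha}\B(\lambda)/\lambda$. This piece contributes at most $C\lambda^{-\alpha}\B(\lambda)/M_0\le C\ell^{-3}\B(\lambda)$. Now apply the triangle inequality in $L^4(\N_\omega(\lambda)\,d\pi)$, followed by Cauchy--Schwarz over the at most $\ell+1$ pieces.
\end{proof}

\subsection{Mean and Covariance of One Debiased Model}

Let $\G$ be the $\sigma$-field generated by block $0$ and by the inputs in $S$ and $E$. We regard $\widetilde f_\lambda$ as a vector in $(\mathbb R^E,\langle\cdot,\cdot\rangle_E)$.

\begin{lemma}\label{l:rep}
Let $\lambda\in\Lambda$ and $\lambda'\in\{\lambda,2\lambda\}$. With probability at least $0.99$,
\[
\big\|\E[\widetilde f_{\lambda'}\mid\G]-f_{\lambda'}\big\|_E^2+\big\|\Cov(\widetilde f_{\lambda'}\mid\G)\big\|_{\HS}\lesssim\Gamma(\lambda).
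\]
\end{lemma}

\begin{proof}
We treat $\lambda'=\lambda$. The proof for $2\lambda$ is the same, because $\N_\omega(2\lambda)\le\N_\omega(\lambda)$, $\B(2\lambda)\le4\B(\lambda)$, and Lemma~\ref{l:four} covers both values. Let $\K$ and $A$ be the analogues of $\K_j$ and $A_j$ for the exact kernel.

\emph{Step 1: the good event.}
Give $\mathbb R^{S\cup E}$ the inner product $\langle\cdot,\cdot\rangle_S+\langle\cdot,\cdot\rangle_E$. On this space let $\bar A=\int\phi_\omega\otimes\phi_\omega\,d\pi$, and let $\bar A_0$ be the corresponding average over block $0$. Put $\zeta_\omega=(\bar A+\lambda)^{-1/2}\phi_\omega$. Then $\int\zeta_\omega\otimes\zeta_\omega\,d\pi\preceq I$ and $\|\zeta_\omega\|^2\le2\kappa^2/\lambda\lesssim n$. We will use the ridge identity
\begin{equation}\label{eq:var}
\lambda\|(\bar A+\lambda)^{-1/2}v\|^2=\min_{h\in L^2(\pi)}\big\{\|v-\mathcal Th\|_S^2+\|v-\mathcal Th\|_E^2+\lambda\|h\|^2\big\},
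\end{equation}
and its analogues for $L$, $A$ and $\bar A_0$.

By the analogue for $L$, we can write $\phi_\omega=\mathcal Th_\omega+p_\omega$ with $\|p_\omega\|_\rho^2+\lambda\|h_\omega\|^2=\lambda\N_\omega(\lambda)$. Then \eqref{eq:var} gives
\[
\|\zeta_\omega\|^2\le\|h_\omega\|^2+\lambda^{-1}\big(\|p_\omega\|_S^2+\|p_\omega\|_E^2\big).
\]
In particular, $\E\|\zeta_\omega\|^2\le2\N_\omega(\lambda)$. Also $\|p_\omega\|_\infty^2\le2\kappa^2(1+\|h_\omega\|^2)\lesssim\lambda^{-\alpha}$ and $\|p_\omega\|_\rho^2\lesssim\lambda^{1-\alpha}$. By the scalar Bernstein inequality, there is $\tau=C\lambda^{-\alpha}\ge1$ such that $\mathbb P(\|\zeta_\omega\|^2>\tau)\le2e^{-cm_0\lambda}\le2e^{-c\ell^3}$ for almost every $\omega$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:bad}
\pi(\Omega_{\rm bad})\le n^{-10},\qquad\Omega_{\rm bad}=\{\omega:\|\zeta_\omega\|^2>\tau\}.
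\end{equation}
Condition on such inputs and apply Lemma~\ref{l:bern} to the vectors $\zeta_\omega\mathbf 1\{\omega\notin\Omega_{\rm bad}\}$ of block $0$. The remaining part of the centered empirical second moment has expected norm $O(n^{-9})$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:pre}
\|(\bar A+\lambda)^{-1/2}(\bar A_0-\bar A)(\bar A+\lambda)^{-1/2}\|\le\tfrac14 .
\end{equation}
By \eqref{eq:conc}, with probability $1-o(1)$, we also have $\widehat\Sigma_S\approx_\lambda\Sigma$ and $\widehat\Sigma_E\approx_\lambda\Sigma$, both for the exact kernel and for $K^{(0)}$. Finally, by Markov's inequality and \eqref{eq:krr2}, each of the following bounds for the exact kernel holds with probability at least $0.998$:
\begin{equation}\label{eq:markov}
\begin{aligned}
&\int\|\zeta_\omega\|^2d\pi\lesssim\N(\lambda),
&&\int\|\zeta_\omega\|^2g_\lambda^4\,d\pi\lesssim\int\N_\omega(\lambda)g_\lambda^4\,d\pi,\\
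&\Tr\widehat\Sigma_E(\Sigma+\lambda)^{-1}\lesssim\N(\lambda),\qquad
&&\|(\Sigma+\lambda)^{-1/2}\xi_\lambda\|^2\lesssim\ell^{-3}\B(\lambda).
\end{aligned}
\end{equation}
Here $\xi_\lambda$ is computed on $S$. All these events belong to $\G$, and their intersection has probability at least $0.99$. We work on this intersection. All expectations in the rest of the proof are conditional on $\G$.

\emph{Step 2: exact KRR on $S$.}
Let $a_*=(A+\lambda)^{-1}y_S$. Exact KRR on $S$ is $\K a_*=\mathcal T\widehat g$, with $\widehat g(\omega)=\langle\phi_\omega,a_*\rangle_S$. Put $g^\circ=\E\widehat g$. By \eqref{eq:krr} and \eqref{eq:markov},
\begin{equation}\label{eq:gcirc}
\|\mathcal T(g^\circ-g_\lambda)\|_E^2+\lambda\|g^\circ-g_\lambda\|_{L^2(\pi)}^2\lesssim\ell^{-3}\B(\lambda).
\end{equation}
Let $\mathcal T_E$ denote $\mathcal T$ followed by restriction to $E$. Since $\Cov(\xi)\preceq\sigma^2\widehat\Sigma_S/m_0$, we have
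\[
\Cov(\K a_*)\preceq Cm_0^{-1}\,\mathcal T_E(\Sigma+\lambda)^{-1}\mathcal T_E^* .
\]
The operator $\mathcal T_E(\Sigma+\lambda)^{-1}\mathcal T_E^*$ has norm at most $9/8$ and trace at most $C\N(\lambda)$. Hence $\|\Cov(\K a_*)\|_{\HS}\lesssim\sqrt{\N(\lambda)}/m_0$. So $\K a_*$ satisfies the bound of the lemma, and it remains to treat $\widetilde f_\lambda-\K a_*$.

\emph{Step 3: two bounded maps.}
Let $\mathcal R=\K_0(A_0+\lambda)^{-1}$ be ridge regression on $S$ with block $0$. Put
\[
z_\omega=(A+\lambda)^{-1/2}\phi_\omega|_S,\qquad\psi_\omega=\big(\phi_\omega-\mathcal R(\phi_\omega|_S)\big)\big|_E .
\]
We claim that there are $\G$-measurable linear maps $J_1,J_2$ with
\begin{equation}\label{eq:maps}
z_\omega=J_1\zeta_\omega,\qquad\psi_\omega=\sqrt\lambda\,J_2\zeta_\omega,\qquad\|J_1\|\le1,\qquad\|J_2\|\le3,\qquad\|\mathcal R\|_{S\to E}\le\sqrt2 .
\end{equation}
Dropping the term on $E$ in \eqref{eq:var} shows that $\|(A+\lambda)^{-1/2}v|_S\|_S\le\|(\bar A+\lambda)^{-1/2}v\|$ for all $v$. This gives $J_1$.

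For the other two bounds, let $h$ be any function in the space of $K^{(0)}$, and put $\mathcal O(h)=\|v-h\|_S^2+\lambda\|h\|_{K^{(0)}}^2$. The minimizer of this quadratic is $\widehat h=\mathcal R(v|_S)$, so
\[
\|h-\widehat h\|_S^2+\lambda\|h-\widehat h\|_{K^{(0)}}^2=\mathcal O(h)-\mathcal O(\widehat h)\le\mathcal O(h).
\]
The covariance relations for $K^{(0)}$ give $\|h-\widehat h\|_E^2\le2\mathcal O(h)$. Taking $h=0$ bounds $\mathcal R$. For general $h$ we get $\|v-\widehat h\|_E^2\le2\|v-h\|_E^2+4\mathcal O(h)$. Minimizing over $h$ and using \eqref{eq:pre} yields
\[
\|v-\widehat h\|_E^2\le4\lambda\|(\bar A_0+\lambda)^{-1/2}v\|^2\le\tfrac{16}3\lambda\|(\bar A+\lambda)^{-1/2}v\|^2,
\]
which gives $J_2$.

\emph{Step 4: the recursion.}
Put $u_j=(A+\lambda)^{1/2}a_j$ and $e_j=(A+\lambda)^{1/2}(a_j-a_*)$. Let $P=(A+\lambda)^{1/2}(A_0+\lambda)^{-1}(A+\lambda)^{1/2}$. The operator $P^{-1}-I$ is obtained from the one in \eqref{eq:pre} by multiplying by $J_1$ on the left and $J_1^*$ on the right. So $\|I-P\|\le1/3$ and $\|P\|\le4/3$. The iteration \eqref{eq:replica} becomes
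\[
e_j=(I-P)e_{j-1}-PJ_1\chi_j,\qquad
\chi_j=\frac1{M_0}\sum_{\omega\in\text{block }j}\zeta_\omega\langle z_\omega,u_{j-1}\rangle_S-\int\zeta_\omega\langle z_\omega,u_{j-1}\rangle_S\,d\pi .
\]
The vector $\chi_j$ is centered given the labels and the earlier blocks. Since $\E\|e_0\|_S^2\le\sigma^2/\lambda$,
\begin{equation}\label{eq:mean}
\lambda\|\E e_{\ell-1}\|_S^2\le\sigma^29^{-(\ell-1)}\lesssim n^{-2}.
\end{equation}
Let $\Theta_j=\E e_j\otimes e_j$ and $X_j=\E\chi_j\otimes\chi_j$. Since $\langle z_\omega,u_{j-1}\rangle_S=\widehat g(\omega)+\langle z_\omega,e_{j-1}\rangle_S$, we have
\begin{align*}
\Theta_j&=(I-P)\Theta_{j-1}(I-P)+PJ_1X_jJ_1^*P,\\
X_j&\preceq\frac2{M_0}\int\big(\E\widehat g(\omega)^2+\langle z_\omega,\Theta_{j-1}z_\omega\rangle_S\big)\,\zeta_\omega\otimes\zeta_\omega\,d\pi .
\end{align*}
For any function $H\ge0$, the inequalities $2H(\omega)H(\omega')\le H(\omega)^2+H(\omega')^2$ and $\int\zeta_\omega\otimes\zeta_\omega\,d\pi\preceq I$ give
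\begin{equation}\label{eq:hs}
\Big\|\int H\,\zeta_\omega\otimes\zeta_\omega\,d\pi\Big\|_{\HS}^2
=\iint H(\omega)H(\omega')\langle\zeta_\omega,\zeta_{\omega'}\rangle^2d\pi\,d\pi
\le\int H^2\|\zeta_\omega\|^2d\pi .
\end{equation}
Take $H=\langle z_\omega,\Theta z_\omega\rangle_S$ with $\Theta\succeq0$. The right side is then at most $\int\|\zeta_\omega\|^4\|\Theta z_\omega\|_S^2\,d\pi$. By \eqref{eq:bad} and $\int z_\omega\otimes z_\omega\,d\pi\preceq I$, this is at most $(\tau^2+Cn^{-7})\|\Theta\|_{\HS}^2$. Since $\tau/M_0\lesssim\ell^{-3}$,
\[
\|X_j\|_{\HS}\le\Xi+C\ell^{-3}\|\Theta_{j-1}\|_{\HS},\qquad
\Xi:=\frac2{M_0}\Big\|\int\E\widehat g(\omega)^2\,\zeta_\omega\otimes\zeta_\omega\,d\pi\Big\|_{\HS}.
\]
For large $n$ it follows that $\|\Theta_j\|_{\HS}\le\frac14\|\Theta_{j-1}\|_{\HS}+2\Xi$. Therefore
\begin{equation}\label{eq:second}
\lambda\big(\|\Theta_{\ell-1}\|_{\HS}+\|X_\ell\|_{\HS}\big)\lesssim\lambda\Xi+n^{-2}.
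\end{equation}

To bound $\Xi$, note that the labels are independent given $\G$, so
\[
\E\widehat g(\omega)^2\le2g_\lambda(\omega)^2+2(g^\circ-g_\lambda)(\omega)^2+\frac{\sigma^2\|\zeta_\omega\|^2}{\lambda m_0}.
\]
We bound the contributions of these three terms to $\lambda\Xi$.
\begin{itemize}
\item The first contributes at most $C\Gamma(\lambda)$, by \eqref{eq:hs}, \eqref{eq:markov} and Lemma~\ref{l:four}.
\item For the second, bound the Hilbert--Schmidt norm by the trace. Since $|g^\circ|,|g_\lambda|\le\kappa\sigma/\lambda$, the bounds \eqref{eq:bad} and \eqref{eq:gcirc} give a contribution of at most $C(\tau/M_0)\ell^{-3}\B(\lambda)+Cn^{-7}$.
\item For the third, \eqref{eq:bad} and \eqref{eq:markov} give $\int\|\zeta_\omega\|^6d\pi\lesssim\tau^2\N_+(\lambda)$. By \eqref{eq:hs}, the contribution is at most $C(\tau/M_0)\sqrt{\N_+(\lambda)}/m_0$.
\end{itemize}
Since $\Gamma(\lambda)\ge1/n$, the right side of \eqref{eq:second} is at most $C\Gamma(\lambda)$.

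\emph{Step 5: the output.}
Let $\delta=a_{\ell-1}-a_*$. Substituting the last update into the definition of $\widetilde f_\lambda$ gives, on $E$,
\begin{align*}
\widetilde f_\lambda-\K a_*
&=(\K-\mathcal RA)\delta-\lambda\mathcal R\delta+\big[(\K_\ell-\K)-\mathcal R(A_\ell-A)\big]a_{\ell-1}\\
&=\int\psi_\omega\langle z_\omega,e_{\ell-1}\rangle_S\,d\pi-\lambda\mathcal R(A+\lambda)^{-1/2}e_{\ell-1}+\sqrt\lambda\,J_2\chi_\ell .
\end{align*}
By \eqref{eq:maps}, this equals $\sqrt\lambda\,(J_3e_{\ell-1}+J_2\chi_\ell)$ for a $\G$-measurable map $J_3$ of norm at most $5$. Its mean has squared norm $O(n^{-2})$ by \eqref{eq:mean}. Its second moment has Hilbert--Schmidt norm $O(\Gamma(\lambda))$ by \eqref{eq:second}. Together with Step~2, this proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

Fix $\lambda\in\Lambda$ and one group, and put $d=f_\lambda-f_{2\lambda}$. Condition on the inputs of the group and on block $0$ of both families. The two differences in \eqref{eq:twin} are then independent. Write them as $d+b+\eta$ and $d+b'+\eta'$, where $b,b'$ are fixed and $\eta,\eta'$ are centered. By Lemma~\ref{l:rep}, with probability at least $0.96$, the quantities $\|b\|_E^2$, $\|b'\|_E^2$, $\|\Cov\eta\|_{\HS}$ and $\|\Cov\eta'\|_{\HS}$ are all $O(\Gamma(\lambda))$. On that event,
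\[
\E\langle\eta,\eta'\rangle_E^2=\Tr(\Cov\eta\,\Cov\eta')\lesssim\Gamma(\lambda)^2,\qquad
\E\langle v,\eta\rangle_E^2+\E\langle v,\eta'\rangle_E^2\lesssim\Gamma(\lambda)\|v\|_E^2
\]
for every fixed $v$. Expand the inner product and apply Chebyshev's inequality. With conditional probability at least $0.95$, it differs from $\|d\|_E^2$ by at most
\[
C\big(\|d\|_E\sqrt{\Gamma(\lambda)}+\Gamma(\lambda)\big)\le\tfrac14\|d\|_E^2+C'\Gamma(\lambda).
\]
By the spectral theorem, $\|d\|_\infty^2\le\kappa^2\|g_\lambda-g_{2\lambda}\|_{L^2(\pi)}^2\le\kappa^2\B(\lambda)/\lambda$. So $\|d\|_E^2$ has mean $\Delta(\lambda)$ and variance at most $\kappa^2\ell^{-3}\B(\lambda)\Delta(\lambda)$. With probability at least $0.95$, it lies within $\Delta(\lambda)/8+C\Gamma(\lambda)$ of its mean. Hence the statistic of one group satisfies \eqref{eq:key} with probability at least $0.86$.

For the effective dimension, let $L_0$ be the integral operator of $K^{(0)}$. When $L_0\approx_\lambda L$, we have $\Tr L_0(L_0+\lambda)^{-1}\asymp\Tr L_0(L+\lambda)^{-1}$. The latter is an average of $M_0$ copies of $\N_\omega(\lambda)$, with mean $\N(\lambda)$ and variance $O(\ell^{-3}\N(\lambda))$. Thus $1+\Tr L_0(L_0+\lambda)^{-1}\asymp\N_+(\lambda)$ with probability $1-o(1)$. Now condition on block $0$ and repeat this argument with the $m_0$ feature vectors of the sample $S$. Their population and empirical second moments have the same nonzero eigenvalues as $L_0$ and $A_0$. This gives $1+\Tr A_0(A_0+\lambda)^{-1}\asymp\N_+(\lambda)$ with probability $1-o(1)$.

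Each group therefore satisfies both conclusions with probability at least $3/4$. By Hoeffding's inequality, a majority of the groups do so except with probability $e^{-q/8}\le e^{-4\ell}$, and then so do the medians. A union bound over $\Lambda$ completes the proof.\qed

\section{Proofs of Proposition~\ref{p:oracle} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Proposition~\ref{p:oracle}]
\emph{Step 1: the statistic $U$.}
We work on the event of Proposition~\ref{p:key}, and write $\mathcal S(\lambda)=\sqrt{\N_+(\lambda)}/m_0$. For $\lambda\le\mu\le\nu$ in $\Lambda$, the definitions \eqref{eq:grid} and \eqref{eq:w} give
\[
w(\lambda,\mu)\le\ell^{-3}\frac\lambda\mu,\qquad
w(\lambda,\nu)\le\frac\mu\nu\,w(\lambda,\mu),\qquad
\frac\lambda\mu\,w(\mu,\nu)\le w(\lambda,\nu).
\]
The first inequality gives $\sum_{\mu\ge\lambda}w(\lambda,\mu)\mathcal S(\mu)\le2\ell^{-3}\mathcal S(\lambda)$. The first two, with \eqref{eq:tele}, give $\sum_{\mu\ge\lambda}w(\lambda,\mu)\B(\mu)\lesssim\ell^{-3}\B(\lambda)+\Psi(\lambda)$. The first and third give $\sum_{\mu\ge\lambda}w(\lambda,\mu)\Psi(\mu)\le\ell^{-2}\Psi(\lambda)$. Hence
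\[
\Upsilon(\lambda):=\sum_{\mu\ge\lambda}w(\lambda,\mu)\Gamma(\mu)\lesssim\ell^{-3}\mathcal S(\lambda)+\ell^{-5}\B(\lambda)+\ell^{-1}\Psi(\lambda).
\]
Since $\widehat w\asymp w$, the bound \eqref{eq:key} implies $\widehat\Psi\lesssim\Psi+\Upsilon$ and $\Psi\lesssim\widehat\Psi+\Upsilon$. For large $n$ the term $\ell^{-1}\Psi$ can be absorbed. Using \eqref{eq:key} once more, we obtain on $\Lambda$
\begin{align}
U&\lesssim\B+\mathcal S+\ell^2\Psi,\label{eq:Uup}\\
\Delta+\ell^2\Psi&\lesssim U+\mathcal S+\ell^{-2}\B .\label{eq:Ulow}
\end{align}

\emph{Step 2: the selected value.}
Suppose first that $\hl<\lambda_*$. Then some $\lambda'\in\{\hl,2\hl\}$ is a crossing, and $\lambda'\le\lambda_*$. By \eqref{eq:Uup},
\[
\frac{\N_+(\lambda')}n\lesssim\varrho+\Big(\frac{\N_+(\lambda')}n\Big)^{1/2}\Big(\frac n{m_0^2}\Big)^{1/2}.
\]
Since $n/m_0^2\le\varrho$ and $\N_+(\hl)\le2\N_+(\lambda')$, we get $\N_+(\hl)/n\lesssim\varrho$.

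Suppose next that $\hl>\lambda_*$. Then $[\lambda_*,\hl]$ contains no crossing. Summing \eqref{eq:Ulow} over this interval and using \eqref{eq:tele} gives
\[
\B(\hl)+\ell^2\Psi(\hl)\lesssim\varrho+\ell^{-1}\B(\hl).
\]
So the left side is $O(\varrho)$.

Fix a large constant $C_1$. Let $\lambda^-$ be the smallest element of $\Lambda$ with $\N_+(\lambda^-)/n\le C_1\varrho$. Let $\lambda^+$ be the largest with $\B(\lambda^+)+\ell^2\Psi(\lambda^+)\le C_1\varrho$. These values are deterministic and satisfy $\lambda^-\le\lambda_*\le\lambda^+$. We have shown that $\lambda^-\le\hl\le\lambda^+$ with probability at least $1-n^{-5}$.

\emph{Step 3: the target model.}
Apply \eqref{eq:krr} to the kernel $K_W$ and the full sample. A subscript $W$ marks quantities defined for this kernel. If $\widehat\Sigma_W\approx_{\lambda^-}\Sigma_W$, then every $\lambda\in\Lambda\cap[\lambda^-,\lambda^+]$ satisfies
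\[
\|f_{W,D,\lambda}-f\|_\rho^2\lesssim\B_W(\lambda^+)+\sum_{\mu\le\lambda^+}\|(\Sigma_W+\mu)^{-1/2}\xi_\mu\|^2+\|(\Sigma_W+\lambda^-)^{-1/2}\xi\|^2 .
\]
The right side does not depend on $\lambda$, so the dependence of $\hl$ on $D$ and on the features is harmless. By \eqref{eq:krr2} and $n\mu\ge\ell^3$, its expectation is at most $C\,\E[\B_W(\lambda^+)+\N_W(\lambda^-)/n]$. For $W=\infty$ this is $O(\varrho)$.

For finite $W$, concavity of $G\mapsto\Tr G(G+\lambda)^{-1}$ gives $\E\N_W\le\N$. Take $\lambda=\lambda^+$. By \eqref{eq:conc}, $L_W\approx_\lambda L$ except with probability $n^{-5}$, and $\B_W\le\sigma^2$ always. When $L_W\approx_\lambda L$, the resolvent identity gives
\[
\B_W(\lambda)\lesssim\B(\lambda)+\lambda\|(L+\lambda)^{-1/2}(L_W-L)(L+\lambda)^{-1}f\|_\rho^2 .
\]
The expectation of the last term is at most
\[
\frac\lambda W\int\N_\omega(\lambda)g_\lambda^2\,d\pi\le\frac{\lambda\sqrt{\N(\lambda)}}W\Big(\int\N_\omega(\lambda)g_\lambda^4\,d\pi\Big)^{1/2}\lesssim\varrho,
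\]
by Lemma~\ref{l:four} and $W\ge M_0\sqrt{\N(\lambda^+)}$.

It remains to treat the event that $\hl\notin[\lambda^-,\lambda^+]$ or $\widehat\Sigma_W\not\approx_{\lambda^-}\Sigma_W$. It has probability at most $2n^{-5}$. Comparing the ridge objective with its value at zero gives $\|f_{W,D,\hl}\|_\infty^2\le\kappa^2\sum_iy_i^2$, since $\hl\ge1/n$. By Cauchy--Schwarz, this event contributes $O(n^{-3/2})$ to the risk. This is $O(\varrho)$ because $\varrho\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda_*$ be the dyadic number in $(\lo/2,\lo]$. We have $m_0\gtrsim\ell^4\lo^{-\max\{1,2r+\gamma/2\}}$ and $M_0\gtrsim\ell^4\lo^{-\theta}$. For large $n$, it follows that $\lambda_*\in\Lambda$ and that $W$ satisfies the condition of Proposition~\ref{p:oracle}. Assumption~\ref{a:src} gives $\Delta(\mu)\le\B(\mu)\le R^2\mu^{2r}$ and $\N_+(\mu)\lesssim\mu^{-\gamma}$ on $\Lambda$. Summing geometric series, we see that the first three terms of $\varrho$ are $O(\lo^{2r})$.

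For the last term, let $\lambda\le\mu$ be in $\Lambda$. Then
\[
M_0\,w(\lambda,\mu)\Delta(\mu)\lesssim\lambda\,\mu^{s-\alpha/2}\min\{\mu^{-\alpha}\lambda^{-\gamma},\lambda^{-\alpha}\}^{1/2}.
\]
The right side is a power of $\mu$ on each side of $\mu=\lambda^{1-\gamma/\alpha}$. Its maximum over $[\lambda,1]$ is therefore attained at $\lambda$, $\lambda^{1-\gamma/\alpha}$ or $1$. The three values are
\[
\lambda^{2r-\alpha},\qquad\lambda^{2r-(\alpha+s\gamma/\alpha-\gamma/2)},\qquad\lambda^{2r-(s+\gamma/2)} .
\]
Hence $\ell^2\Psi(\lambda)\lesssim\ell^3\lambda^{2r-\theta}/M_0$. Let $\lambda\le\lambda_*$. If $r\ge1/2$, then $\theta\le2r$, and this bound is at most $\ell^3\lo^{2r-\theta}/M_0\lesssim\lo^{2r}$. If $r<1/2$, then $\theta=\alpha$, and by \eqref{eq:grid} it is at most $\lambda^{2r}\le\lo^{2r}$. Thus $\varrho\lesssim\lo^{2r}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:direct}}

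\subsection{A Family of Problems}

In this appendix $\mu$ is a negative power of $n$, chosen below. Let $N+1$ be the power of two in $(\mu^{-\gamma}/2,\mu^{-\gamma}]$. Let $x$ be uniform on a set of $N+1$ points, and let $e_0\equiv1,e_1,\dots,e_N$ be the Walsh basis, whose elements are orthonormal and take the values $\pm1$. The labels lie in $\{-1,1\}$ and have conditional mean $f$, where $|f|\le1/2$.

Put $p=\mu^\alpha/2$ and $h=\sqrt{\mu/p}$. Choose $\mu_0\in[\mu,1]$ and $h_0\in\{0,\mu_0^{(1-\alpha)/2}\}$ with $Nph_0^2\le\mu_0$. Choose also $\varepsilon\in[0,1/2]$ and $v\in\{-1,1\}^N$. The law $\pi(\mu_0,h_0,\varepsilon v)$ draws the feature
\[
\begin{cases}
h_0e_0\pm he_k&\text{with probability }\frac p2(1\pm\varepsilon v_k),\quad k=1,\dots,N,\\[2pt]
(2\mu_0^{1-\alpha})^{1/2}e_0&\text{with probability }(\mu_0-Nph_0^2)/(2\mu_0^{1-\alpha}),\\[2pt]
0&\text{otherwise.}
\end{cases}
\]
Each of the first two lines has total mass at most $1/2$, and all features are bounded by $3$. The integral operator is
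\[
L=L^\circ+e_0\otimes\mathbf c+\mathbf c\otimes e_0,\qquad
L^\circ=\operatorname{diag}(\mu_0,\mu,\dots,\mu),\qquad
\mathbf c=ph_0h\varepsilon\sum_{k=1}^Nv_ke_k .
\]
Since $\|\mathbf c\|_\rho^2=Nph_0^2\mu\varepsilon^2\le\mu_0\mu/4$, we have $\frac12L^\circ\preceq L\preceq\frac32L^\circ$. Using $t/(t+\lambda)\le(t/\lambda)^\gamma$ and $t^{1-\alpha}/(t+\lambda)\le\lambda^{-\alpha}$, we find
\[
\N(\lambda)\le3\lambda^{-\gamma},\qquad\N_\omega(\lambda)\le6\lambda^{-\alpha}\qquad\text{for all }\lambda>0 .
\]
Only the source condition remains to be checked in each application.

The next lemma holds for all $\lambda$ simultaneously, so it applies to values chosen from $D$.

\begin{lemma}\label{l:risk}
Suppose $N\to\infty$ and $n/(N\log N)\to\infty$. Consider any kernel on the $N+1$ points whose integral operator satisfies $L\succeq\mu I/4$. Let $\widehat f_\lambda$ be KRR on $D$ with this kernel, and let $\B$ be its squared bias. With probability tending to one, uniformly in the kernel and in $f$:
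\begin{enumerate}
\item[(i)] $\|\widehat f_\lambda-f\|_\rho^2\ge cN/n$ for all $\lambda\le\mu$;
\item[(ii)] $\|\widehat f_\lambda-f\|_\rho\ge\frac23\sqrt{\B(\mu)}-C\sqrt{N/n}$ for all $\lambda\ge\mu$;
\item[(iii)] $\lim_{\lambda\downarrow0}\|\widehat f_\lambda-f\|_\rho^2\le CN/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_x$ be the number of observations at $x$. Let $G$ be multiplication by $(N+1)n_x/n$, and let $\xi(x)=\frac{N+1}n\sum_{i:x_i=x}(y_i-f(x))$. The normal equations give
\[
\widehat f_\lambda-f=(G+\lambda L^{-1})^{-1}(\xi-\lambda L^{-1}f).
\]
By the Chernoff bound, $\|G-I\|\le1/2$ with probability tending to one. Given such inputs, $\|\xi\|_\rho^2$ has mean between $\frac34(N+1)/n$ and $(N+1)/n$, and variance $O(N/n^2)$. The projection of $\xi$ on the fixed span of $L^{-1}f$ has expected squared norm at most $1/n$. So, with probability tending to one, both $\|\xi\|_\rho^2$ and the squared distance from $\xi$ to this span have order $N/n$. This proves (iii). It also proves (i), because $\|G+\lambda L^{-1}\|\le6$ for $\lambda\le\mu$.

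For (ii), put $d_\lambda=(G+\lambda L^{-1})^{-1}\lambda L^{-1}f$. Then
\[
f-f_\lambda=(I+\lambda L^{-1})^{-1}\lambda L^{-1}f=d_\lambda+(I+\lambda L^{-1})^{-1}(G-I)d_\lambda .
\]
Thus $\|d_\lambda\|_\rho\ge\frac23\sqrt{\B(\lambda)}\ge\frac23\sqrt{\B(\mu)}$, while the noise term has norm at most $2\|\xi\|_\rho$.
\end{proof}

We also need the standard mixture bound of Ingster and Paninski \cite{ingster,paninski}.

\begin{lemma}\label{l:test}
Let $P_0$ be a discrete law with $k$ disjoint pairs of atoms, each atom of mass $p/2$. For $v\in\{-1,1\}^k$, let $P_v$ change the masses in pair $i$ to $\frac p2(1\pm\varepsilon v_i)$. If $Jp\varepsilon^2\sqrt k\to0$, then the total variation distance between $P_0^{\otimes J}$ and $2^{-k}\sum_vP_v^{\otimes J}$ tends to zero.
\end{lemma}

\begin{proof}
Let $v,v'$ be independent and uniform. One plus the $\chi^2$ divergence equals
\[
\E\big(1+p\varepsilon^2\langle v,v'\rangle\big)^J\le\cosh(Jp\varepsilon^2)^k\le\exp(kJ^2p^2\varepsilon^4/2).\qedhere
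\]
\end{proof}

Whenever we use $h_0\ne0$, we take
\begin{equation}\label{eq:choice}
\mu_0=\begin{cases}1,&s\ge\alpha,\\ \mu^{1-\gamma/\alpha},&s<\alpha,\end{cases}
\qquad h_0=\mu_0^{(1-\alpha)/2},\qquad f=\tfrac12\mu_0^re_0 .
\end{equation}
Then $Nph_0^2\le\mu_0/2$ and $\mu_0/\mu\to\infty$. In both cases, \eqref{eq:theta} gives
\begin{equation}\label{eq:id}
\mu_0^{2r-2}\,N\mu h_0^2\asymp\mu_0^{s-\alpha}\mu^{1-\gamma}=\mu^{2r-\beta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mu=n^{-1/(r+r_1+\gamma)}$, so that $N/n\asymp\mu^{r+r_1}$. The ratio $\log\mu/\log\lo$ tends to one as $r_1\uparrow r$. In each of three cases we construct a null problem in $\mathcal P(r,\gamma,\alpha)$ and a family of alternatives in $\mathcal P(r_1,\gamma,\alpha)$ with two properties. Every alternative has $\B(\mu)\gtrsim\mu^{2r_1}$. Moreover, the laws of the rule's input under the null and under the uniform mixture of alternatives are at total variation distance $o(1)$.

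\emph{Case 1: $m\le\lo^{-a}$.}
All problems use $\pi(\mu,0,0)$, so $L=\mu I$. The null has $f=0$. The alternatives have $f(x)=\varepsilon v_x$, with $\varepsilon=\mu^{r_1}/2$ and $v\in\{-1,1\}^{N+1}$. They satisfy $\|L^{-r_1}f\|_\rho=1/2$ and $\B(\mu)=\varepsilon^2/4$. Apply Lemma~\ref{l:test} to the observations $(x,y)$, which form $N+1$ pairs of atoms, each pair of mass $1/(N+1)$. Its condition is $m\mu^{2r_1+\gamma/2}\to0$, which holds for $r_1$ close to $r$.

\emph{Case 2: $M\le\lo^{-b}$ with $b<\alpha$.}
All problems have $f=\mu^{r_1}e_0/2$. The null uses $\pi(\mu^{r_1/r},0,0)$, for which $\|L^{-r}f\|_\rho=1/2$. The single alternative uses $\pi(\mu,0,0)$, for which $\|L^{-r_1}f\|_\rho=1/2$ and $\B(\mu)=\mu^{2r_1}/16$. The laws of the $M$ features are at total variation distance at most $M\mu^{\alpha r_1/r}$. This tends to zero for $r_1$ close to $r$.

\emph{Case 3: $M\le\lo^{-b}$ with $\alpha\le b<\theta$.}
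Here $\theta=\beta-\gamma/2>\alpha$. All problems use \eqref{eq:choice}. The null has $\varepsilon=0$, so $\|L^{-r}f\|_\rho=1/2$. The alternatives are $\pi(\mu_0,h_0,\varepsilon v)$, where $\varepsilon$ is determined by
\[
\mu_0^{2r-2}\|\mathbf c\|_\rho^2=\mu^{2r_1}.
\]
By \eqref{eq:id}, this means $p\varepsilon^2\asymp\mu^{\beta-2(r-r_1)}$. For $r_1$ close to $r$ we have $\varepsilon\to0$, because $\beta>\alpha$. We also have
\[
Mp\varepsilon^2\sqrt N\asymp M\mu^{\theta-2(r-r_1)}\to0,
\]
so Lemma~\ref{l:test} applies to the features.

To check the source condition, restrict $L$ to the invariant plane spanned by $e_0$ and $\mathbf c$. Its eigenvalues there satisfy $t_+\ge\mu_0$ and $\mu/2\le t_-\le\mu$. A unit eigenvector $e_-$ for $t_-$ obeys $(\mu_0-t_-)\langle e_-,e_0\rangle_\rho=-\langle e_-,\mathbf c\rangle_\rho$. Hence $|\langle e_-,e_0\rangle_\rho|\le2\|\mathbf c\|_\rho/\mu_0$ for large $n$, and
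\[
\|L^{-r_1}f\|_\rho^2\le\tfrac14\mu_0^{2r-2r_1}+\mu_0^{2r-2}\|\mathbf c\|_\rho^2\,(2/\mu)^{2r_1}\le5 .
\]
To bound the bias, let $u=(L+\mu)^{-1}e_0$. Then $u=u_0(e_0-\mathbf c/(2\mu))$ with $u_0\ge1/(\mu_0+\mu)$. Therefore
\[
\B(\mu)=\tfrac14\mu_0^{2r}\mu^2\|u\|_\rho^2\gtrsim\mu_0^{2r-2}\|\mathbf c\|_\rho^2=\mu^{2r_1}.
\]

\emph{Conclusion.}
In Case~1 all problems share $\pi$, and in Cases~2 and~3 they share $\rho$. The extra information allowed in the theorem therefore does not change the total variation distance. For large $n$, either $\hl\le\mu$ with probability at least $1/3$ under the null, or $\hl>\mu$ with probability at least $1/3$ under some alternative.

In the first situation, Lemma~\ref{l:risk}(i) bounds the risk under the null from below by a multiple of
\[
N/n\asymp n^{-(r+r_1)/(r+r_1+\gamma)}.
\]
This exceeds $n^{-2r/(2r+\gamma)}$ by a power of $n$. In the second situation, Lemma~\ref{l:risk}(ii) and $N/n=o(\mu^{2r_1})$ bound the risk under that alternative from below by a multiple of
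\[
\mu^{2r_1}=n^{-2r_1/(r+r_1+\gamma)}.
\]
This exceeds $n^{-2r_1/(2r_1+\gamma)}$ by a power of $n$.\qed

\subsection{Proof of Theorem~\ref{thm:direct}}

Let $\mu=\lo^{1+\eta}$ for a small $\eta>0$. Use \eqref{eq:choice} with $\varepsilon=0$, which gives a problem in $\mathcal P(r,\gamma,\alpha)$. Since $\alpha<b<\beta$, we can choose $\eta$ so that each of
\begin{equation}\label{eq:poly}
M\mu^\alpha,\qquad\frac nN,\qquad\frac{N/n}{\lo^{2r}}\asymp\lo^{-\gamma\eta},\qquad
\frac{\mu^{2r-\beta}/M}{N/n}\asymp\lo^{b-\beta+\eta(2r+\gamma-\beta)}
\end{equation}
grows as a positive power of $n$.

We have $\|L^{-1/2}\phi_\omega\|_\rho^2\le3\mu^{-\alpha}$. By Lemma~\ref{l:bern}, $\frac78L\preceq L_M\preceq\frac98L$ with probability tending to one. Let $M_k^\pm$ count the sampled features equal to $h_0e_0\pm he_k$. The diagonal entries of $L_M$ show that, on this event, $M_k:=M_k^++M_k^-\asymp Mp$ for all $k$. The only off-diagonal entries of $L_M$ lie in row and column $0$, and they equal
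\[
\widehat c_k=h_0h\,(M_k^+-M_k^-)/M .
\]
Given the counts $M_k$, the variables $(M_k^+-M_k^-)^2$ are independent, with mean $M_k$ and variance at most $2M_k^2$. By Chebyshev's inequality, $\sum_k\widehat c_k^{\,2}\gtrsim N\mu h_0^2/M$ with probability tending to one.

Let $u=(L_M+\mu)^{-1}e_0$. Its coordinates satisfy $u_0\ge1/((L_M)_{00}+\mu)$ and $u_k=-\widehat c_ku_0/((L_M)_{kk}+\mu)$. By \eqref{eq:id}, the squared bias of the narrow model is therefore
\[
\B_M(\mu)=\tfrac14\mu_0^{2r}\mu^2\|u\|_\rho^2\gtrsim\mu_0^{2r-2}\sum_k\widehat c_k^{\,2}\gtrsim\frac{\mu^{2r-\beta}}M .
\]
Condition on the features and apply Lemma~\ref{l:risk} to $K_M$. Together with \eqref{eq:poly}, it shows that $\mathcal E_M\asymp N/n$. It also shows that the squared error at every $\lambda\ge\mu$ exceeds $N/n$ by a power of $n$. For small $c$, every $\lambda$ that satisfies the premise of the theorem is thus below $\mu$. Lemma~\ref{l:risk}(i), applied to the exact kernel, gives $\|f_{\infty,D,\lambda}-f\|_\rho^2\gtrsim N/n$ for all such $\lambda$. Both claims follow, since $N/n$ exceeds $\lo^{2r}$ by a power of $n$.\qed

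\end{document}
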